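# IMPROVED BOUNDS ON APPROXIMATION SETS FOR SPARSE POLYNOMIALS OVER GF(2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L(n,t,\epsilon)$ be the least number of evaluation points that determine every $t$-sparse polynomial in $n$ variables over $GF(2)$ up to a fraction $\epsilon$ of its truth table. Roth and Benedek proved that $(t/\epsilon)^{\gamma(\rho)-o(1)}\le L\le O((t/\epsilon)\,n)$, where $\rho=\log t/\log(t/\epsilon)$ and $\gamma(\rho)\approx0.694$ in the middle of the range. We replace $\gamma$ by an explicit exponent that is strictly larger for every $0<\rho<1$ and exceeds $0.895$ at $\rho=1/2$. We also improve the upper bound, whose exponent drops below $1$ for $\rho<0.293$. The new bounds nearly meet at both ends of the range. If $\log(1/\epsilon)=O(\sqrt{\log t})$, then $L$ equals $t/\epsilon$ up to a factor $O(\log t\log n)$. If $\log(1/\epsilon)/\log t\to\infty$, then $L$ equals $(e\log(1/\epsilon)/\log t)^{\log t}\log n$ up to a factor $t^{o(1)}\log^{O(1)}(1/\epsilon)$.

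**Key words.** Approximation of sparse polynomials; hitting sets; learning of Boolean functions; Reed–Muller codes.

**AMS subject classifications.** 68Q32, 68Q17, 94B65.

**Abbreviated title.** Approximation sets for sparse polynomials.

## I. INTRODUCTION

Every function $f:\{0,1\}^n\to\{0,1\}$ is, in exactly one way, a sum over $GF(2)$ of distinct monomials $x^M=\prod_{i\in M}x_i$, where $M\subseteq[n]=\{1,\dots,n\}$. It is *$t$-sparse* if at most $t$ monomials occur. Two functions are *$\epsilon$-close* if they differ at fewer than $\epsilon2^n$ points. A set $P\subseteq\{0,1\}^n$ is an *$\epsilon$-approximation set* if any two $t$-sparse functions that agree on $P$ are $\epsilon$-close. How small can such a set be?

The minimum size, $L=L(n,t,\epsilon)$, measures the cost of learning a sparse polynomial from queries fixed in advance. Throughout, $n,t\ge2$, $0<\epsilon\le\frac12$, logarithms are binary, and
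$$h=\log t,\qquad k=\log(1/\epsilon),\qquad \rho=h/(k+h).$$
Exact interpolation was settled in [4][8]. For approximation with $t/\epsilon\le2^n$, Roth and Benedek [8, Theorems 5.1 and 5.3] proved
$$(t/\epsilon)^{\gamma(\rho)-o(1)}\le L\le O\big((t/\epsilon)\,n\big).\tag{1}$$
The function $\gamma$ is recalled in Section III. Their lower bound carries a further logarithmic factor, which is $O(k)$ and is absorbed here in the $o(1)$.

In Section III we raise $\gamma(\rho)$ to a larger exponent $\Lambda(\rho)$, for all $0<\rho<1$ and under the same hypothesis on $n$ (Theorem 3.1). Some rounded values follow.

| $\rho$ | 1/4 | 1/3 | 1/2 | 3/4 |
|---|---|---|---|---|
| $\gamma(\rho)$ | 0.689 | 0.694 | 0.694 | 0.787 |
| $\Lambda(\rho)$ | 0.716 | 0.794 | 0.896 | 0.976 |

We also show that $L=\Omega(t/\epsilon)$ when $k=O(\sqrt h)$, and that $L=\Omega(t/\epsilon^{1-o(1)})$ when $k=o(h)$ (Theorem 3.2). The full product $t/\epsilon$ in (1) is therefore needed when the error is large.

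Section IV deals with upper bounds. We obtain logarithmic dependence on $n$ and, for $\rho<0.293$, an exponent below $1$ (Theorem 4.1). We also show that under the sole hypothesis $t/\epsilon\le 2^n$, the best possible lower-bound exponent is $1-\Theta((1-\rho)^2)$ as $\rho\to1$.

Theorem 4.1 loses a factor $t$ in a union bound over polynomials. In Section V we reduce this loss to $t^{o(1)}$ when $k/h\to\infty$, using a structured set of points (Theorem 5.1). In that range, approximation costs about $\log n$ times as much as exact interpolation in $k$ variables.

The closest later work is that of Bshouty. For $\epsilon=t^{-\beta}$, he gave a randomized adaptive algorithm making $(t/\epsilon)^{(\log\beta+O(1))/\beta}+\tilde O(t)\,k\log n$ queries [2]. The first term of his accompanying lower bound comes from single conjunctions and corresponds to the first branch of $\gamma$. In [3] he gave a polynomial-time non-adaptive algorithm with exponent between $2.66$ and $6.922$, and a lower bound $(t/\epsilon)^{\Omega(1)}\log n$. To our knowledge, $\gamma$ has remained the best exponent in a lower bound on $L$. Our upper bounds borrow three devices from [2]: biased sampling, random substitution of zeros, and hashing of variables. Like the upper bound in (1), they are non-constructive.

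## II. NOTATION AND BASIC LEMMAS

We identify a point with the set of its ones, and the monomial $x^M$ with $M$. The number of monomials of $f$ is $|f|$. Let $\mu_p$ be the product distribution in which each coordinate is $1$ with probability $p$. We write $\mu_p(f)$ for the probability that $f=1$, and put $\mu=\mu_{1/2}$ and $q=1-p$.

A set *hits* $f$ if it contains a point at which $f=1$. An $\epsilon$-approximation set hits every $t$-sparse $f$ with $\mu(f)\ge\epsilon$. Conversely, a set that hits every $2t$-sparse $f$ with $\mu(f)\ge\epsilon$ is an $\epsilon$-approximation set.

As in [8], $S(m,r)$ is the set of points of $\{0,1\}^m$ with at most $r$ zeros, and $V(m,r)=|S(m,r)|$. Let $H$ be the binary entropy function, so that $V(m,r)\le2^{mH(r/m)}$ for $r\le m/2$. For $0\le y\le x$ put
$$\Phi(x,y)=xH(y/x)=x\log x-y\log y-(x-y)\log(x-y).$$
This function is concave and homogeneous. At integers, $\log\binom xy\ge\Phi(x,y)-\log(x+1)$. Moving its arguments by at most $s\ge1$ within $[0,N]$, where $N\ge2$, changes $\Phi$ by $O(s\log N)$.

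The uniform case of the first lemma goes back to Karpinski and Luby [6]. A biased version for bounded degree appears in [2].

**Lemma 2.1.** *Let $g$ be $T$-sparse with constant term $1$. Then $\mu_p(g)\ge q^{\log T}$ for $p\ge\frac12$, and $\mu_p(g)\ge1/T$ for $p\le\frac12$.*

**Proof.** Let $p\ge\frac12$ and use induction on the number of variables. Write $g=g_0+x_ng_1$. If $g_1$ has constant term $0$, the induction hypothesis applies to both restrictions $g_0$ and $g_0+g_1$. Otherwise $g_0$ and $g_1$ both have constant term $1$, and one of them, $g'$, is $(T/2)$-sparse. Wherever $g'=1$, at least one restriction equals $1$. Hence $\mu_p(g)\ge q\,\mu_p(g')\ge q^{\log T}$.

For $p\le\frac12$, set each variable to zero with probability $1-2p$ and apply the uniform case to what remains. □

Setting the ones of a point where $f=1$ to $1$ leaves a polynomial with constant term $1$. This has two consequences for a $T$-sparse $f$. First, $f=1$ at a monomial of least degree. If that degree is at most $d$, then
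$$\mu_p(f)\ge p^dq^{\log T}\qquad(p\ge\tfrac12).\tag{2}$$
Second, drawing a point from $\mu_{1-q'}$ and retaining each of its zeros with probability $q/q'$ gives
$$\mu_{1-q}(f)\ge(q/q')^{\log T}\mu_{1-q'}(f)\qquad(q\le q'/2).\tag{3}$$

When $f(z)=1$, define the downward closed family
$$\Delta_f(z)=\{U\subseteq[n]\setminus z:\ f(z\cup U')=0\text{ for all nonempty }U'\subseteq U\}.$$

**Lemma 2.2.** *Every $U\in\Delta_f(z)$ equals $M\setminus z$ for some monomial $M$ of $f$. In particular, $|\Delta_f(z)|\le|f|$.*

**Proof.** Set the variables in $z$ to $1$ and those outside $z\cup U$ to $0$. The result is $\prod_{i\in U}(1+x_i)$, which contains $x^U$. □

By independent sampling and a union bound, any $F$ functions with $\mu_p\ge\delta$ are all hit by some set of at most $1+(\ln F)/\delta$ points. The next lemma keeps long monomials from inflating $F$.

**Lemma 2.3.** *Let $0<p<1$ and $0<\delta\le\frac12$. Some set of $O\big(\frac{T}{q\delta}\log\frac T\delta\,\log n\big)$ points hits every $T$-sparse $f$ with $\mu_p(f)\ge\delta$.*

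**Proof.** Put $\ell=\lceil\ln(2T/\delta)/q\rceil$. In each monomial $M$ of degree above $\ell$, choose an $\ell$-subset $M'$. Let $f^-$ be the sum of the other monomials, multiplied by all the factors $1+x^{M'}$. Then $f^-\le f$ pointwise, and $\mu_p(f^-)\ge\delta-Tp^\ell\ge\delta/2$. It suffices to hit the functions $f^-$, and there are at most $(3(n+1)^\ell)^T$ of them. □

## III. LOWER BOUNDS

Let $\bar H(x)=H(\min(x,\frac12))$ and $\gamma_0=\log\frac{1+\sqrt5}2\approx0.694$. The exponent of [8] has breakpoints $\rho_1=\frac{5-\sqrt5}{10}\approx0.276$ and $\rho_2\approx0.509$. It equals $\Phi(1-\rho,\rho)$ on $(0,\rho_1]$ and $\gamma_0$ on $(\rho_1,\rho_2]$. On $(\rho_2,1]$ it is
$$\gamma(\rho)=\max\left\{\frac{\bar H(\delta)}{1+\delta H(\nu)}:\ \frac{\bar H((1-\nu)\delta)}{1+\delta H(\nu)}=\rho,\ \ 0\le\delta\le1,\ \ 0\le\nu\le\tfrac12\right\}.$$
For $0<\rho\le1$ we define
$$\Lambda(\rho)=\max\big\{\Phi(u,v):\ 0\le v\le\rho\le u\le1-\rho+\Phi(\rho,v)\big\}.\tag{4}$$
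For example, $(u,v)=(0.9406,\,0.35)$ shows that $\Lambda(\frac12)>0.895$.

**Theorem 3.1.** *(i) If $t/\epsilon\le2^n$, then*
$$L(n,t,\epsilon)\ge(t/\epsilon)^{\Lambda(\rho)-o(1)},$$
*where the $o(1)$ tends to zero as $t/\epsilon\to\infty$, uniformly in $n$ and $\rho$.*

*(ii) $\Lambda(\rho)>\gamma(\rho)$ for every $0<\rho<1$.*

**Theorem 3.2.** *If $t/\epsilon\le2^n$, then*
$$L(n,t,\epsilon)\ge\frac{t}{64\,\epsilon}\,\exp\Big(-\frac{k^2}{2\lfloor h\rfloor}\Big).$$

Both bounds come from one lemma. As in [8, Lemma 5.3], we add up the indicators of patterns that are missing from a projection of $P$. There the missing patterns are arbitrary, and each contributes many monomials of its own. Here we choose them inside a single subcube, where they all share the same $t$ monomials.

Write $a=\lfloor h\rfloor$ for the rest of this section.

**Lemma 3.1.** *Let $a\le m\le n$ and $R\subseteq\{0,\dots,a\}$, and suppose that $D=\sum_{r\in R}\binom ar\ge2\epsilon2^m$. If $P$ hits every $t$-sparse $f$ with $\mu(f)\ge\epsilon$, then*
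$$|P|\ge\frac D2\,\min_{r\in R}\frac{\binom mr}{\binom ar}.\tag{5}$$

**Proof.** Let $Z(x)=[m]\setminus x$. For $Z\subseteq[m]$, the indicator of the event $Z(x)=Z$ is
$$\chi_Z=\prod_{i\in Z}(1+x_i)\prod_{i\in[m]\setminus Z}x_i.$$
Choose a uniformly random $a$-subset $Y\subseteq[m]$. Let $\mathcal Z(Y)$ consist of the $D$ subsets of $Y$ whose sizes lie in $R$. A fixed $r$-subset of $[m]$ lies in $Y$ with probability $\binom ar/\binom mr$. So if (5) fails, the expected number of $x\in P$ with $Z(x)\in\mathcal Z(Y)$ is less than $D/2$.

Fix a $Y$ for which this number is less than $D/2$. Let $f$ be the sum of $\chi_Z$ over all $Z\in\mathcal Z(Y)$ that are not of the form $Z(x)$ with $x\in P$. Then $f$ vanishes on $P$, and $\mu(f)\ge2^{-m}D/2\ge\epsilon$. Every monomial $M$ of $f$ satisfies $[m]\setminus Y\subseteq M\subseteq[m]$. Hence $|f|\le2^a\le t$, a contradiction. □

We shall also use the bound $L\ge2^{a-1}\ge t/4$. It holds because every function of the first $a$ variables is $t$-sparse, and a smaller set misses half of the patterns on those variables.

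**Proof of Theorem 3.1.** (i) Put $N=k+h\le n$, let $(u,v)$ attain (4), and set $r=\lfloor vN\rfloor\le a$. Then
$$\log\binom ar\ge\Phi(h,vN)-O(\log N)\ge uN-k-O(\log N).$$
For a large enough absolute constant $C$, the integer $m=\lfloor uN-C\log N\rfloor$ therefore satisfies $\binom ar\ge2\epsilon2^m$. Also $m\le n$, since $u\le1$.

If $m\ge a$, Lemma 3.1 with $R=\{r\}$ gives
$$\log L\ge\log\binom mr-1\ge N\Lambda(\rho)-O(\log^2N).$$
If $m<a$, then $N\Lambda(\rho)\le uN\le h+O(\log N)$, and $L\ge t/4$ suffices.

(ii) Let $\rho\le\rho_1$. For small $y\ge0$, the pair
$$u=1-\rho+\rho H(y),\qquad v=\rho(1-y)$$
is feasible in (4), and at $y=0$ it gives $\gamma(\rho)$. Near $(1-\rho,\rho)$ the function $\Phi$ is smooth, with a positive derivative in $u$. Since $H(y)/y\to\infty$ as $y\to0$, a small positive $y$ gives a strictly larger value.

For the other two branches, put $c=\log\frac32$ and $l(\rho)=c+(1-c)\rho$. The function $\Lambda$ is concave, because $\Phi$ is concave and the feasible triples $(\rho,u,v)$ form a convex set. Moreover $\Lambda(\frac14)>\gamma(\frac14)=l(\frac14)$ and $\Lambda(1)=l(1)=1$. Thus $\Lambda>l$ on $[\frac14,1)$, and it remains to prove $\gamma\le l$ on $(\rho_1,1)$.

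On $(\rho_1,\rho_2]$ this follows from $l(\rho_1)>0.699>\gamma_0$. On $(\rho_2,1)$ it suffices to show that
$$\bar H(\delta)\le c\,(1+\delta H(\nu))+(1-c)\,\bar H((1-\nu)\delta).$$
The right side is concave in $\nu$, so we check the two endpoints. The case $\nu=0$ is immediate. For $\nu=\frac12$, since $\bar H(\delta/2)\ge\bar H(\delta)/2$, it is enough that $\bar H(\delta)\le\frac{2c}{1+c}(1+\delta)$. Gibbs' inequality with the distribution $(2^{-\gamma_0},2^{-2\gamma_0})$ gives $\bar H(\delta)\le\gamma_0(1+\delta)$, and $\gamma_0<0.73<\frac{2c}{1+c}$. □

**Proof of Theorem 3.2.** For $k<2$, use $L\ge t/4$. Otherwise take $m=a+\lfloor k\rfloor-2$ and $R=\{r:a/2\le r\le a\}$. Then $D\ge2^{a-1}\ge2\epsilon2^m$. For $r\in R$,
$$\frac{\binom mr}{\binom ar}=\prod_{i=1}^{m-a}\frac{a+i}{a+i-r}\ge\prod_{i=1}^{m-a}\frac{2}{1+i/(a+i)}\ge2^{m-a}e^{-k^2/(2a)}.$$
Now apply (5), noting that $2^{m-2}\ge t/(64\epsilon)$. □

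**Remark 3.1.** The bound (5) also applies to deterministic adaptive algorithms that return an $(\epsilon/2)$-close function: take for $P$ the queries made on the zero function.

Up to a factor $10$, it applies to randomized non-adaptive algorithms that do so with probability $2/3$. Let the target be the sum of $\chi_Z$ over a uniformly random subfamily of $\mathcal Z(Y)$, with $Y$ random. With one tenth of the queries in (5), at least half of $\mathcal Z(Y)$ is unseen with probability at least $0.9$. In that event, complementing the unseen coefficients preserves the answers and moves the target by at least $\epsilon$. The algorithm therefore fails with probability at least $0.45$.

Section V needs a lower bound with a factor $\log n$. The following one is essentially a special case of [8, Lemma 5.3].

**Lemma 3.2.** *If $k\ge3h$ and $t/\epsilon\le2^n$, then $L\ge2^{\Phi(k,h)}k^{-O(1)}\log n$.*

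**Proof.** Put $m=\lfloor k\rfloor-1$. Some $a$-subset $Z\subseteq[m]$ equals $Z(x)$ for at most $|P|/\binom ma$ points $x\in P$. The functions $x_i\chi_Z$, $m<i\le n$, are $t$-sparse, and no two are $\epsilon$-close. Only those points can distinguish them, so $|P|\ge\binom ma\log(n-m)$. Finally, $n-m\ge2$ and $n\le k(n-m)$ give $\log n\le(1+\log k)\log(n-m)$. □

## IV. UPPER BOUNDS

**Theorem 4.1.** *For all $n$, $t$ and $\epsilon$,*
$$L=O\Big(\min\big\{t/\epsilon,\ t^2/\epsilon^{\log(3/2)}\big\}\cdot\log(t/\epsilon)\cdot\log n\Big).$$
*If $\rho\le\frac14$, then also $L=O\big(t\cdot(t/\epsilon)^{\gamma(\rho)}\,k^3\log n\big)$.*

**Theorem 4.2.** *If $n=\lceil\log(t/\epsilon)\rceil$, then $L\le n^{O(1)}(t/\epsilon)^{1-\rho(1-\rho)^2/8}$.*

For fixed $\rho$, Theorem 3.2 gives the exponent $1-(1-\rho)^2/(2\rho\ln2)$. Theorem 4.2 shows that a loss of order $(1-\rho)^2$ near $\rho=1$ is unavoidable in any lower bound valid for all $n\ge\log(t/\epsilon)$.

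Theorem 4.1 rests on a comparison of biased and uniform weights that needs no bound on the degree. For increasing functions the comparison is classical, and holds without the factor involving $|f|$ [5, Ch. 2].

**Lemma 4.1.** *Let $\frac23\le p<1$, $\xi=\log(1/p)$ and $\zeta=\log(p/q)$. Every nonzero $f$ satisfies*
$$\mu_p(f)\ge\mu(f)^{\xi}\,|f|^{-\zeta}.$$

**Proof.** Put
$$W(f)=\sum_{z:\,f(z)=1}\mu_p(z)\,|\Delta_f(z)|^\zeta.$$
By Lemma 2.2, it suffices to prove $W(f)\ge\mu(f)^\xi$ for every Boolean function $f$. We use induction on the number of variables; constants are immediate.

Let $f_0$ and $f_1$ be the restrictions to $x_n=0$ and $x_n=1$, and let $g=f_0\vee f_1$. The definition of $\Delta$ gives three facts.

- If $f_1(z)=1$, then $\Delta_f(z,1)=\Delta_{f_1}(z)\supseteq\Delta_g(z)$.
- If $f_0(z)=1$, then $\Delta_f(z,0)\supseteq\Delta_{f_0}(z)\supseteq\Delta_g(z)$.
- If $f_0(z)=1$ and $f_1(z)=0$, then $|\Delta_f(z,0)|=|\Delta_{f_0}(z)|+|\Delta_g(z)|$. The second term counts the members that contain $n$.

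Since $\zeta\ge1$, we have $(x+y)^\zeta\ge x^\zeta+(2^\zeta-1)y^\zeta$ for $x\ge y\ge0$. Also $q(2^\zeta-1)=p-q$. By the first fact, the points with $f_1(z)=0$ contribute at least $W(g)-W(f_1)$ to $W(g)$. Therefore
$$
\begin{aligned}
W(f)&\ge pW(f_1)+qW(f_0)+(p-q)\big(W(g)-W(f_1)\big)\\
&=qW(f_0)+qW(f_1)+(p-q)W(g).
\end{aligned}
$$
Let $x\ge y$ be the two numbers $\mu(f_0)$ and $\mu(f_1)$. As $\mu(g)\ge x$, induction gives $W(f)\ge px^\xi+qy^\xi$.

It remains to show that $px^\xi+qy^\xi\ge((x+y)/2)^\xi$. Scale to $x=1$ and put $w=y^\xi\in[0,1]$. The right side becomes $p(1+w^{1/\xi})^\xi$. This is convex in $w$, and it agrees with $p+qw$ at $w=0$ and $w=1$. □

**Proof of Theorem 4.1.** Apply Lemma 2.3 with $T=2t$. For the first term of the minimum take $p=\frac12$ and $\delta=\epsilon$. For the second take $p=\frac23$, where Lemma 4.1 allows $\delta=\epsilon^{\log(3/2)}/(2t)$.

If $\rho\le\frac14$, take $q=h/k\in[1/k,\frac13]$. Lemma 4.1 then allows
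$$\delta=\epsilon^\xi(2t)^{-\zeta}=(q/p)\,p^{k-h}q^h\ge2^{-\Phi(k,h)}/k.$$
Here $2^{\Phi(k,h)}=(t/\epsilon)^{\gamma(\rho)}$ and $\log(T/\delta)=O(k)$. □

The next lemma shrinks the union bound by first querying $S(m,r)$. The coefficient vector of a polynomial that vanishes there is a Reed–Muller codeword [8], and few codewords have low weight. Our count is a form of the majority argument of Kaufman, Lovett and Porat [7], as refined by Abbe, Shpilka and Wigderson [1].

**Lemma 4.2.** *Let $w=\lceil\log T\rceil+2$, let $r\ge0$ be an integer, and let $0<\delta\le1$. Some subset of $\{0,1\}^m$ of size*
$$V(m,r)+O\Big(m\,\big(mw+V(w,w-r-1)\big)/\delta\Big)$$
*hits every $T$-sparse $f$ with $\mu_p(f)\ge\delta$.*

**Proof.** Include $S(m,r)$, and consider a $T$-sparse $f$ that vanishes on it. Let $\bar M\in GF(2)^m$ be the indicator of the complement of $M$. At the point with zero set $Z$, the value of $f$ is $\sum_M\prod_{i\in Z}\bar M_i$, where $M$ ranges over the monomials of $f$. Hence $\sum_MG(\bar M)=0$ for every polynomial $G$ of degree at most $r$.

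For a linear map $A:GF(2)^m\to GF(2)^w$, let $c_A(y)$ be the parity of the number of monomials $M$ with $A\bar M=y$. Linear substitution does not raise degrees, so $c_A$ is orthogonal to all polynomials of degree at most $r$ in $w$ variables. It thus lies in a fixed space of dimension $2^w-V(w,r)=V(w,w-r-1)$.

Fix $X\subseteq[m]$ and choose $A$ at random. Then $c_A(A\bar X)$ is the coefficient of $x^X$ in $f$, unless $A\bar M=A\bar X$ for a monomial $M\ne X$. This has probability at most $T2^{-w}\le\frac14$. By Hoeffding's inequality, a majority vote over $8m$ independent maps fails with probability at most $e^{-m}<2^{-m}$. Some choice of maps therefore works for every $X$.

So $f$ is determined by $8m$ pairs $(A,c_A)$, that is, by $8m(mw+V(w,w-r-1))$ bits. Sampling from $\mu_p$ with a union bound over these functions completes the set. □

**Proof of Theorem 4.2.** Put $y=(1-\rho)/4$. Apply Lemma 4.2 with $m=n$, $T=2t$, $p=\frac12$, $\delta=\epsilon$ and $r=\lfloor(\frac12+y)h\rfloor$. We have $r/n\le(\frac12+y)\rho\le\frac12-y$ and $w=h+O(1)$. Hoeffding's inequality gives
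$$V(n,r)\le2^{n(1-2y^2)},\qquad V(w,w-r-1)=O(t^{1-2y^2}).$$
Since $t=(t/\epsilon)^\rho$ and $2y^2=(1-\rho)^2/8$, the bound follows. □

## V. NEARLY TIGHT BOUNDS FOR SMALL ERROR

Put $K=2^{\Phi(k,h)}$. From $K=(k/h)^h(1-h/k)^{-(k-h)}$ we get, for $k>h$,
$$K\le(ek/h)^h\le K\,t^{2h/k}.\tag{6}$$

**Theorem 5.1.** *For every $\theta>0$ there are constants $\beta\ge3$ and $C$ such that, whenever $\epsilon\le t^{-\beta}$ and $t/\epsilon\le2^n$,*
$$K\,k^{-O(1)}\log n\ \le\ L(n,t,\epsilon)\ \le\ C\,K\,t^\theta k^6\log n.$$

The lower bound is Lemma 3.2. For the upper bound we split the polynomials into two classes. Those in the first class have enough biased weight to pay for the union bound. Those in the second have many well-separated short monomials. One of these survives hashing to $O(k)$ variables, after which Lemma 4.2 applies.

Fix $0<\eta\le\frac1{100}$, and put
$$\tau=\lceil\log2t\rceil,\qquad T=2^\tau,\qquad q=\tau/k,\qquad Q=(ek/\tau)^\tau,$$
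$$d=\lfloor(1+\eta)k\rfloor,\qquad b=\lceil(1-\eta)\tau\rceil.$$
In the next two lemmas, $\tau$ and $k/\tau$ are assumed to exceed constants that depend only on $\eta$. In particular $p^{-d}\le e^{dq/p}\le e^{(1+2\eta)\tau}$, and so
$$p^dq^\tau\ge T^{-3\eta}/Q.\tag{7}$$

Call $f$ *shattering* if there is a set $B$ of $b$ variables such that every $U\subseteq B$ equals $M\cap B$ for some monomial $M$ of $f$ of degree at most $d$.

**Lemma 5.1.** *Let $f$ be $T$-sparse with $\mu(f)\ge\epsilon$. If $f$ is not shattering, then $\mu_p(f)\ge T^{1-3\eta}/Q$.*

**Proof.** Let $M_0$ be a monomial of least degree. Since $\epsilon\le T2^{-|M_0|}$, we have $|M_0|\le k+\tau$. Set its variables to $1$, obtaining a polynomial $g$ with constant term $1$. Put $\lambda=2^{-4/\eta}$ and $\ell=(\tau+1)/\lambda$. As $k/\tau$ is large, $|M_0|+\ell\le d$ and $q\le\lambda/2$.

Set each variable of $g$ to zero independently with probability $\lambda$. The result $g'$ has degree at most $\ell$ with probability at least $1-T(1-\lambda)^\ell\ge\frac12$. Fix such a $g'$.

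Since $g'(\emptyset)=1$, we can assign to each point $y$ a maximal $z\subseteq y$ with $g'(z)=1$. Then $U=y\setminus z$ belongs to $\Delta_{g'}(z)$. By Lemma 2.2, every subset of $U$ is the intersection of $U$ with a monomial of $g'$. That monomial equals $M\setminus M_0$ for a monomial $M$ of $f$, and $|M|\le|M_0|+\ell\le d$. Because $f$ is not shattering, $|U|\le b-1\le(1-\eta)\tau$.

It follows that $\mu_{1-\lambda}(z)\ge\lambda^{(1-\eta)\tau}\mu_{1-\lambda}(y)$. By Lemma 2.2 again, each $z$ is assigned to at most $T$ points $y$. Summing over $y$ gives $\mu_{1-\lambda}(g')\ge\lambda^{(1-\eta)\tau}/T$.

Now average over $g'$. With $1-q'=(1-\lambda)^2$, so that $\lambda\le q'\le2\lambda$, we obtain $\mu_{1-q'}(g)\ge\lambda^{(1-\eta)\tau}/(2T)$. By (3),
$$\mu_p(g)\ge\Big(\frac q{2\lambda}\Big)^\tau\frac{\lambda^{(1-\eta)\tau}}{2T}=\frac{q^\tau\,T^4}{2T^2}\ge Tq^\tau.$$
Finally $\mu_p(f)\ge p^d\mu_p(g)$, and (7) applies. □

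Let $J=\lceil2^{2/\eta}\rceil$ and $m=3dJ$. For a map $\phi:[n]\to[m]$, put $f_\phi(y)=f(y_{\phi(1)},\dots,y_{\phi(n)})$. The coefficient of $y^I$ in $f_\phi$ is the parity of the number of monomials $M$ of $f$ with $\phi(M)=I$.

**Lemma 5.2.** *There is a list of $O(T^{3\eta+2H(3\eta)}k\log n)$ maps $\phi:[n]\to[m]$ with the following property. For every shattering $T$-sparse $f$, some $f_\phi$ has a monomial of degree at most $d$.*

**Proof.** Put
$$j=\lceil\eta\tau\rceil,\qquad\sigma=T\,V(b,2j)/2^b,\qquad s=\lceil3\sigma\rceil,\qquad\pi=T^{-\eta}/s.$$
Then $1\le\sigma\le T^{\eta+H(3\eta)}$. Choose $N=\lceil100\,ds\log(n+1)/\pi\rceil$ independent uniform maps; this is a list of the stated size. We establish two properties of the list, neither of which mentions $f$, and then deduce the lemma from them.

*Step 1: few bad maps.* Let $M,B\subseteq[n]$ with $|B|=b$. Call $\phi$ *bad* for $(M,B)$ in either of these cases:

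(a) $|M|\le3d$, and at least $j$ elements $i\in B\setminus M$ have $\phi(i)\in\phi(M)$;

(b) $|M|>3d$ and $|\phi(M)|\le d$.

Case (a) has probability at most $2^bJ^{-j}\le1/T$. In case (b), at least $2d$ of the first $3d$ elements of $M$ repeat an earlier value. That event has probability at most $2^{3d}J^{-2d}\le1/T$, and it depends only on those $3d$ elements. So at most $2(n+1)^{4d}$ events need to be controlled.

A binomial variable is at least $R$ with probability at most $2^{-R}$, provided that $R$ is at least six times its mean. Hence, with probability above $\frac12$, every pair $(M,B)$ has at most
$$R=6N/T+6d\log(n+1)$$
bad maps in the list.

*Step 2: many good maps.* A *configuration* is a triple $(M,B,\mathcal N)$ such that:

- $|M|\le d$ and $|B|=b$;
- $\mathcal N$ is a family of at most $s$ sets, each of size at most $3d$, and $M\in\mathcal N$;
- no proper subset $M'$ of $M$ in $\mathcal N$ has $M'\cap B=M\cap B$.

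Call $\phi$ *good* for the configuration if the number of $M'\in\mathcal N$ with $\phi(M')=\phi(M)$ is odd. We claim that this has probability at least $\pi$. Every map is good when $M=\emptyset$, so assume $M\ne\emptyset$.

With probability at least $(1-1/J)^b\ge T^{-\eta}$, no element of $B$ shares its value with another element of $M\cup B$. Fix such values on $M\cup B$, and let $I=\phi(M)$. If $M'\in\mathcal N$ lies in $M\cup B$ and $\phi(M')=I$, then $M'\cap B=M\cap B$. This forces $M'\subseteq M$, and hence $M'=M$.

For each $i\notin M\cup B$, draw a uniform $v_i\in I$ and an independent bit $z_i$ with mean $|I|/m\le\frac12$. Let $\phi(i)=v_i$ if $z_i=1$, and let $\phi(i)$ be uniform outside $I$ otherwise. This makes $\phi(i)$ uniform on $[m]$. Now fix all the $v_i$. For $M'\not\subseteq M\cup B$, the event $\phi(M')=I$ is either impossible, or equivalent to $z_i=1$ for all $i\in M'\setminus(M\cup B)$. The parity in question is thus an $s$-sparse polynomial in $z$ with constant term $1$. By Lemma 2.1 it equals $1$ with probability at least $1/s$, which proves the claim.

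There are at most $(n+1)^{5ds}$ configurations. By the Chernoff bound, a given one has fewer than $\pi N/2$ good maps with probability at most $e^{-\pi N/8}$. So with probability above $\frac12$, every configuration has at least $\pi N/2$ good maps. Fix a list with this property and that of Step 1.

*Step 3: choosing a monomial.* Let $B$ witness that $f$ is shattering. For $U\subseteq B$, let $M_U$ be a monomial of $f$ of least degree with $M_U\cap B=U$. Let $\mathcal N_U$ consist of the monomials $M$ of $f$ such that $|M|\le3d$ and $M\cap B$ differs from $U$ in fewer than $2j$ elements. A monomial lies in at most $V(b,2j)$ of these families, so the average of $|\mathcal N_U|$ over $U$ is at most $\sigma$.

Say that $\phi$ *spoils* $U$ if $\phi(M)=\phi(M_U)$ for some monomial $M\notin\mathcal N_U$ of $f$. In that case $\phi$ is bad for $(M,B)$ or for $(M_U,B)$. Indeed, if $|M|>3d$, then (b) holds for $M$. Otherwise one of $U\setminus M$ and $(M\cap B)\setminus U$ has at least $j$ elements, and (a) holds for $M$ or for $M_U$, respectively.

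We count the pairs $(U,\phi)$ in which a listed map $\phi$ spoils $U$. At most $2^bR$ of them have $\phi$ bad for $(M_U,B)$. Each remaining one arises from one of at most $TR$ pairs $(M,\phi)$ with $\phi$ bad for $(M,B)$. Given that pair, the set $\{i\in B:\phi(i)\in\phi(M)\}$ contains $U$. It has fewer than $j$ further elements, because $\phi$ is not bad for $(M_U,B)$. This leaves at most $V(b,j)$ choices of $U$. The average number of maps that spoil $U$ is therefore at most $R+\sigma R\le2\sigma R$.

By Markov's inequality, some $U$ has $|\mathcal N_U|\le3\sigma$ and is spoiled by at most $6\sigma R$ maps. Then $(M_U,B,\mathcal N_U)$ is a configuration. Since $3\eta+2H(3\eta)<\frac12$ and $T$ is large, $36\sigma/T\le\pi/4$. The choice of $N$ gives $36\sigma d\log(n+1)<\pi N/4$. Together these yield $6\sigma R<\pi N/2$.

Some listed $\phi$ is thus good for the configuration and does not spoil $U$. For this map, the monomial $y^{\phi(M_U)}$ has coefficient $1$ in $f_\phi$. □

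**Proof of Theorem 5.1.** Choose $\eta$ with $6\eta+3H(3\eta)\le\theta/2$. For bounded $t$, the upper bound follows from Theorem 4.1 by enlarging $C$. We may therefore assume that $\tau$ is large. Taking $\beta\ge4/\theta$ large enough makes $k/\tau$ large as well. It suffices to hit every $T$-sparse $f$ with $\mu(f)\ge\epsilon$.

By Lemmas 5.1 and 2.3, the non-shattering ones are hit by $O(QT^{3\eta}k^2\log n)$ points.

For the shattering ones, apply Lemma 4.2 in $m$ variables, with $r=b$ and $\delta=T^{-3\eta}/Q$. By (2) and (7), the resulting set $P'$ hits every $T$-sparse polynomial that has a monomial of degree at most $d$. Since $m\le6Jk$ and $\tau/2\le b\le(1-\eta/2)\tau$, for large $k/\tau$ we have
$$V(m,b)\le(em/b)^b\le(12J)^\tau(ek/\tau)^{(1-\eta/2)\tau}\le Q.$$
Also $w=\tau+2$ and $V(w,w-b-1)\le4T^{H(3\eta)}$. Hence $|P'|=O_\eta(k^3QT^{3\eta+H(3\eta)})$.

Take the points $(y_{\phi(1)},\dots,y_{\phi(n)})$ for all $y\in P'$ and all $\phi$ in the list of Lemma 5.2. They hit every shattering $T$-sparse $f$. Altogether,
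$$L=O_\eta\big(k^4\,Q\,T^{6\eta+3H(3\eta)}\log n\big).$$
Finally, $T\le4t$, and (6) gives $Q\le(ek)^2Kt^{2/\beta}$. □

For fixed $0<\rho<1$, the exact exponent of $L$ remains open. At $\rho=\frac12$, with $n\ge\log(t/\epsilon)$ at most polynomial in $t/\epsilon$, the bounds above place it between $0.895$ and $1$. Our lower-bound argument does not apply to algorithms that are both randomized and adaptive.
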